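# Size-Free Generalization Bounds for Payment-Free Resource Allocation Mechanisms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

`ExS-Net` (Zeng et al. 2024) is a neural mechanism that divides $M$ resources among $N$ strategic agents without payments. Its known generalization guarantee needs more samples than the network has parameters. We study the same class of $\ell_1$-bounded networks, whose amplification of the input is measured by a gain $\Lambda$. Specifically, (i) when reports range over a box, we bound the exploitability error from $L$ samples by $O\big(\Lambda(\sqrt{\log N}+\log^2(2M))/\sqrt L\big)$, with no dependence on width or parameter count and no further dependence on depth; (ii) we remove the assumption that utilities stay away from zero and, outside a small-norm regime, determine the worst-case welfare error up to absolute constants; and (iii) we sharpen the parameter-counting bound and give a fast rate for nearly truthful mechanisms. Lower bounds show that the dependence on the gain and on the parameter count is optimal.

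## 1 INTRODUCTION

Without payments, no mechanism is both truthful and optimal in Nash social welfare (NSW) (Cole et al. 2013). Zeng et al. (2024) therefore train a network to maximize welfare subject to a limit on *exploitability*, the most an agent can gain by misreporting. Their main theorem bounds the gap between training and population performance in terms of the number of network parameters. In this work we ask how many samples are really needed. The main difficulty is that exploitability contains a maximum over a $2M$-dimensional misreport, and the maximizer depends on the network.

### 1.1 Main Contribution

- We prove a bound on the exploitability error that is free of the network size and only polylogarithmic in the numbers of agents and resources (Theorem 1a). The key step replaces the best-response problem by a dual problem that can be sparsified.
- We prove a size-free welfare bound that needs no lower bound on utilities (Theorem 1c), together with a matching lower bound (Theorem 2a).
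- We improve the parameter-counting bound, so that our guarantee is never worse than the one proved earlier. For mechanisms with small training exploitability, the rate becomes $(\log L)/L$ (Theorem 1b).
- We show that both terms of the exploitability bound are attained (Theorem 2b). One construction shows that misreports can raise the statistical capacity of a network beyond its pseudo-dimension.

### 1.2 Related Literature

***Learning-Based Mechanism Design.*** Dütting et al. (2024) control the regret of neural auctions by covering the mechanism class in the supremum norm. Duan et al. (2022), Qin et al. (2022), Zeng et al. (2024) and the follow-up of Zeng et al. (2025) use the same approach. When these covers are evaluated for neural networks, their logarithm is linear in the parameter count.

***Norm-Based Bounds.*** For scalar outputs and no inner maximum, Golowich et al. (2018) and Barron and Klusowski (2019) obtain width-free bounds, of order $\Lambda\sqrt{(R+\log NM)/L}$ at depth $R$ in our notation. Taheri et al. (2021) treat regression under the total $\ell_1$ norm. An inner maximum does appear in adversarial learning. There, Mustafa et al. (2022) pay polynomially in the dimension of the perturbation. Xiao et al. (2024) state a bound for losses that see the perturbation only through the network output, and with our parameters it reads $\tilde O(\Lambda R^{3/2}\sqrt{NM/L})$. Our bound has neither the factor $R^{3/2}\sqrt{NM}$ nor logarithms of the width and sample size. It also lets the report enter the utility directly.

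***Techniques.*** We unfold networks into paths as in Neyshabur et al. (2015) and Barron and Klusowski (2018). Our sampling step combines Maurey's method (Pisier 1981) with the telescoping used in multilevel Monte Carlo (Giles 2008). The fast rate is a classical relative-deviation argument. The lower bounds adapt shattering by $\ell_1$ balls (Mendelson and Schechtman 2004) and bit extraction (Bartlett et al. 2019).

## 2 MECHANISM DESIGN WITHOUT PAYMENTS

There are $N\ge2$ agents and $M$ divisible resources. A profile $y=(v,x,b)\in[0,1]^n$, with $n=2NM+M$, lists the values $v_{i,m}$, demands $x_{i,m}$ and budgets $b_m$. An allocation $a$ gives agent $i$ the utility
$$u_i(a,v,x)=\sum_m v_{i,m}\min\{a_{i,m},x_{i,m}\}.$$
True profiles are drawn from an arbitrary distribution $F$. As in Zeng et al. (2024), we normalize so that no bundle is worth more than 1, that is, $\sum_m v_{i,m}x_{i,m}\le1$ on the support of $F$.

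Agent $i$ picks its report $t=(v_i',x_i')$ from a compact set $T_i\subseteq[0,1]^{2M}$ that contains its true type. We call $T_i$ a *box* if it is a product of intervals. We write $(t,y_{-i})$ for the profile in which $t$ replaces agent $i$'s type.

**Definition 1** (Nash Social Welfare). For a mechanism $f$, $\ \mathbf{logNSW}(f,y)=\sum_i\log u_i(f(y),v,x)$.

**Definition 2** (Exploitability). $\mathbf{expl}_i(f,y)=\max_{t\in T_i}u_i(f(t,y_{-i}),v,x)-u_i(f(y),v,x)\in[0,1]$.

Throughout, $c$ and $C$ denote positive absolute constants, $s_+=\max\{s,0\}$ and $s_-=(-s)_+$.

## 3 LEARNING PAYMENT-FREE MECHANISMS

### 3.1 `ExS-Net`

Consider a fully connected ReLU network with $R\ge1$ hidden layers of width $K$. Its $d$ weights and biases form the vector $\omega$.

> **Mechanism: `ExS-Net`** (Zeng et al. 2024)
>
> (1) Set $h^0=y$ and $h^r=(W^rh^{r-1}+\beta^r)_+$ for $r\le R$. Compute the logits $\hat a^\omega(y)=W^{R+1}h^R+\beta^{R+1}\in\mathbb R^{(N+1)M}$.
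>
> (2) Form the shares $\tilde a_{i,m}=e^{\hat a_{i,m}}/\sum_{i'=1}^{N+1}e^{\hat a_{i',m}}$. Share $N+1$ is withheld.
>
> (3) Allocate $f^\omega_{i,m}(y)=\min\{\tilde a_{i,m}b_m,\,x_{i,m}\}$.

The parameters range over $\mathcal W=\{\omega:\|\omega\|_1\le\Omega\}$, where $\Omega\ge1$. Define the *gain* and its last term by
$$\Lambda=\sum_{k=1}^{R+1}\Big(\frac\Omega k\Big)^k,\qquad \Lambda_0=\Big(\frac{\Omega}{R+1}\Big)^{R+1}.$$
A chain of equal weights multiplies its input by $\Lambda_0$. We always have $\Omega\le\Lambda\le\min\{e^\Omega,2\Omega^{R+1}\}$. If $\Omega\ge6(R+1)$, each term of the sum is at least twice the previous one, so $\Lambda_0\le\Lambda\le2\Lambda_0$.

### 3.2 State-of-the-art Bound

Let $\hat{\mathbb E}$ be the average over $L$ independent profiles from $F$. The generalization errors are
$$\varepsilon_{\mathbf{logNSW}}(\omega)=(\hat{\mathbb E}-\mathbb E)\,\mathbf{logNSW}(f^\omega,y),\qquad \varepsilon_{\mathbf{exp},i}(\omega)=(\mathbb E-\hat{\mathbb E})\,\mathbf{expl}_i(f^\omega,y).$$
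Put $D_0=Rd\log(LN\Omega\max\{K,MN\})$. The proof in Zeng et al. (2024, Propositions 1 and 2) assumes that all utilities lie in $[1/\psi,\psi]$. Its leading terms are
$$N^2(1+\log\psi)\sqrt{D_0/L}\ \text{ for welfare},\qquad N\psi\sqrt{D_0/L}\ \text{ for average exploitability}.\tag{1}$$
Their Theorem 1 omits these prefactors and prints $\sqrt{D_0}/L$. Section 5 shows that the printed form cannot hold, so we compare with (1).

## 4 GENERALIZATION BOUNDS

Let $u_i^\omega(y)$ be agent $i$'s utility under truthful reports. If an agent demands nothing, as happens in the experiments of Zeng et al. (2024), then $\mathbf{logNSW}=-\infty$ for every mechanism. To cover such cases we also measure welfare relative to the zero network:
$$g_\omega(y)=\sum_i\log\frac{u_i^\omega(y)}{u_i^0(y)}\quad(0/0:=1),\qquad \varepsilon_{\mathbf{rel}}(\omega)=(\hat{\mathbb E}-\mathbb E)\,g_\omega .$$
The subtracted term does not depend on $\omega$, so it does not affect training. Finally, let
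$$\chi=\begin{cases}0&\text{if }M\le\Lambda,\\ \log^4(2M)&\text{if }M>\Lambda\text{ and every }T_i\text{ is a box},\\ M\log(2M)&\text{otherwise.}\end{cases}$$

**Theorem 1** (Generalization Bound). *Fix $\delta\in(0,1)$ and $\psi\ge2$. With probability at least $1-\delta$, the following hold for all $\omega\in\mathcal W$ and all agents $i$.*

*(a) With $D=\min\{d\log(2\Lambda),\ \Lambda^2(\log(NM)+\chi)\}$,*
$$|\varepsilon_{\mathbf{exp},i}(\omega)|\le C\sqrt{\frac{D+\log(1/\delta)}{L}}.$$

*(b) With $\kappa=\big(d\log(2\Lambda L)+\log(1/\delta)\big)/L$,*
$$\varepsilon_{\mathbf{exp},i}(\omega)\le C\Big(\sqrt{\kappa\,\hat{\mathbb E}\,\mathbf{expl}_i(f^\omega,y)}+\kappa\Big).$$

*(c) With no lower bound on utilities,*
$$|\varepsilon_{\mathbf{rel}}(\omega)|\le CN\Lambda\min\Big\{1,\sqrt{\log(NM/\delta)/L}\Big\}.$$

*(d) If all utilities $u_j^\omega$ are at least $1/\psi$ on the support of $F$, then*
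$$|\varepsilon_{\mathbf{logNSW}}(\omega)|\le \frac{CN}{\sqrt L}\Big(\min\big\{\log\psi\,\sqrt{d\log(2\Lambda)},\ \Lambda\sqrt{\log(NM)}\big\}+\log\psi\,\sqrt{\log(2/\delta)}\Big).$$

Since $d\log(2\Lambda)\le CD_0$, parts (a) and (d) improve on (1) by a factor of order at least $N$ for all parameter values. They also remove $L$, $K$, $M$ and $N$ from the logarithm.

The larger improvement comes from the second term of each minimum. At fixed $\Omega$, the bounds (1) diverge as the network grows, while ours stay bounded because $\Lambda\le e^\Omega$. Moreover $d\ge NM$, so any parameter-counting bound needs at least $NM$ samples. For box reports and fixed $\Omega$, part (a) needs a number of samples that is polylogarithmic in $NM$.

Part (b) concerns the regime in which `ExS-Net` is trained. If the training exploitability is at most $\epsilon$, then $\tilde O(d\log(2\Lambda)/\epsilon)$ samples guarantee expected exploitability at most $2\epsilon$. The requirement in (1) scales as $\epsilon^{-2}$.

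## 5 LOWER BOUNDS

**Theorem 2** (Lower Bound). *Let $T_i=[\frac12,1]^M\times[0,1]^M$, $\Omega\ge6(R+1)$ and $\Lambda\ge8\log(2N)$. Fix $L\ge1$.*

*(a) For every width $K$, some distribution $F$ satisfies*
$$\mathbb E\sup_{\omega\in\mathcal W}\varepsilon_{\mathbf{logNSW}}(\omega)=\mathbb E\sup_{\omega\in\mathcal W}\varepsilon_{\mathbf{rel}}(\omega)\ge cN\Lambda\min\Big\{1,\sqrt{\log(NM)/L}\Big\}.$$

*(b) Consider either of the following regimes.*

- *(I) $K\ge2$ and $NM\ge\Lambda^2$. Put $D_*=\Lambda^2\log(2NM/\Lambda^2)$.*
- *(II) $N=2$, $M=K\ge8$, $R\ge4$, $\Omega\ge(R+1)K^3$ and $\Lambda\le2^K$. Put $D_*=d\log\Lambda$.*

*Then some $F$ satisfies $\mathbb E\sup_{\omega\in\mathcal W}\varepsilon_{\mathbf{exp},1}(\omega)\ge c\min\{1,\sqrt{D_*/L}\}$. For another $F$, the supremum over those $\omega$ with zero training exploitability has expectation at least $c\min\{1,D_*/L\}$.*

Part (a) matches Theorem 1c for every architecture and sample size. In particular, without a utility floor the welfare error cannot be logarithmic in $\Omega$.

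In regime (I) with $NM\ge\Lambda^3$, Theorem 1a is sharp up to a constant whenever $\chi=O(\log NM)$, and up to a factor $O(\log^{3/2}(2M))$ in general. In regime (II), Theorem 1a is sharp up to a constant, and Theorem 1b is sharp at zero training exploitability up to a factor $\log L$.

In regime (II), $D_*$ can be of order $dK$, although each logit has pseudo-dimension $O(dR\log d)$ for every $\Omega$ (Bartlett et al. 2019). The extra capacity comes from the maximum over misreports. This regime also rules out the printed term $\sqrt{D_0}/L$. With $R=4$, $\Omega=5K^3$, $L=\lceil D_*\rceil$ and $K\to\infty$, the printed bound tends to zero while the error stays constant.

## 6 CONCLUSION & FUTURE DIRECTIONS

The sample complexity of `ExS-Net` is controlled by the smaller of a parameter count and a squared gain, and both terms can be attained. Three questions remain open. We do not know whether $\chi$ is needed for box reports. We have not determined the exploitability error outside regimes (I) and (II), for example for very wide networks with $NM<\Lambda^2$. We also do not claim that the dependence on $\psi$ in Theorem 1d is optimal. Like the earlier bounds, ours concern exact best responses and do not account for errors in computing them.

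---

# Supplementary Materials

## A UPPER BOUNDS FOR THE LEARNED MECHANISMS

### A.1 Definitions & Preliminaries

Matrix $\ell_1$ norms are entrywise. We write $\bar y=(y,1)$, $\|g\|_L=(\hat{\mathbb E}g^2)^{1/2}$ and $s_r=\|W^r\|_1+\|\beta^r\|_1$. By the AM–GM inequality, a product of $k$ of the numbers $s_r$ with distinct indices is at most $(\Omega/k)^k$.

**Definition 3.** For a pseudometric space $(T,\rho)$, let $\mathcal N(T,\rho,\eta)$ be the covering number at radius $\eta$. We allow centers in a larger space, which affects the radius by at most a factor 2. Let
$$\gamma_2(T,\rho)=\inf\sup_{t\in T}\sum_{k\ge0}2^{k/2}\operatorname{diam}P_k(t).$$
The infimum is over nested partitions with $|P_0|=1$ and $|P_k|\le2^{2^k}$, and $P_k(t)$ is the cell containing $t$.

**Lemma 1** (Talagrand 2014, Chapter 2).

*(a) $\gamma_2(T,\rho)\le C\int_0^{\operatorname{diam}T}\sqrt{\log\mathcal N(T,\rho,\eta)}\,d\eta$.*

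*(b) If $\rho(s,t)=\|X_s-X_t\|_{L^2}$ for a centered Gaussian process $X$, then $\gamma_2(T,\rho)\le C\,\mathbb E\sup_tX_t$.*

*(c) $\gamma_2$ is monotone and homogeneous in $\rho$, and $\gamma_2(T,\rho+\rho')\le C(\gamma_2(T,\rho)+\gamma_2(T,\rho'))$.*

The last inequality follows by using, at level $k$, the common refinement of the two partitions of level $k-1$.

**Lemma 2** (Shalev-Shwartz and Ben-David 2014, Chapter 26, combined with the generic chaining bound). *Suppose that all functions in $\mathcal G$ take values in one interval of length $I$, and that $\gamma_2(\mathcal G,\|\cdot\|_L)\le\Gamma$ for every sample. Then, with probability at least $1-\delta$,*
$$\sup_{g\in\mathcal G}|(\mathbb E-\hat{\mathbb E})g|\le C\big(\Gamma+I\sqrt{\log(2/\delta)}\big)/\sqrt L .$$

Fix an agent $i$ and a true profile $y$. If the agent reports $t=(v',x')$ and the logits are $\hat a$, its utility is
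$$U(\hat a,t)=\sum_mv_{i,m}\min\{c_m(\hat a),x'_m\}\in[0,1],\qquad c_m(\hat a)=\min\{\tilde a_{i,m}b_m,x_{i,m}\}.$$

**Lemma 3.** *If $\|\hat a-\hat a'\|_\infty\le\eta$, then $U(\hat a,t)\le e^{2\eta}U(\hat a',t)$ and $|U(\hat a,t)-U(\hat a',t)|\le2\eta$. Also, $\sum_m|c_m(\hat a)-c_m(0)|\le2\|\hat a\|_1$.*

*Proof.* Each share changes by a factor of at most $e^{2\eta}$, hence so do $c_m$ and $U$. Two numbers in $[0,1]$ within this factor differ by at most $1-e^{-2\eta}\le2\eta$. For the last claim, apply this to each $c_m$, which depends only on the logits of resource $m$. ∎

**Lemma 4.** *For $\eta>0$, some set of at most $(1+2\Lambda^2/\eta)^d$ points of $\mathcal W$ approximates every logit map $\hat a^\omega$ within $\eta$, uniformly over coordinates and over $y\in[0,1]^n$.*

*Proof.* Changing only layer $r$, by $\Delta$ in $\ell_1$, moves each logit by at most $\Delta\max\{1,\|h^{r-1}\|_\infty\}\prod_{r'>r}s_{r'}$. Since $\|h^r\|_\infty\le s_r\max\{1,\|h^{r-1}\|_\infty\}$, the coefficient of $\Delta$ is at most a product of distinct layer norms, and so at most $\Lambda$.

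We can pass from $\omega$ to $\omega'$ one layer at a time inside $\mathcal W$ by first changing the layers whose norm decreases. Thus the logits are $\Lambda$-Lipschitz in $\omega$. Now cover $\mathcal W$ at radius $\eta/\Lambda$ using the volume bound, and recall that $\Omega\le\Lambda$. ∎

### A.2 Proof of Theorem 1

**Proposition 1.** *For every $\omega\in\mathcal W$ there are a matrix $A_\omega\in\mathbb R^{K\times(n+1)}$ and a map $H_\omega:[-1,1]^K\to\mathbb R^{(N+1)M}$ such that $\hat a^\omega(y)=\Lambda H_\omega(A_\omega\bar y)$ on $[0,1]^n$, with the following properties.*

*(a) The row $\ell_1$ norms of $A_\omega$ satisfy $\alpha_1\ge\alpha_2\ge\cdots$ and $\sum_j\sqrt{\alpha_j}\le1$. In particular, $\alpha_j\le j^{-2}$.*

*(b) $\|H_\omega(z)\|_1\le1$ and $\|H_\omega(z)-H_\omega(z')\|_\infty\le\|z-z'\|_1$.*

*(c) For any $\xi^1,\dots,\xi^L\in[0,1]^{n+1}$, both pseudometrics*
$$\rho_H(\omega,\omega')=\sup_z\|H_\omega(z)-H_{\omega'}(z)\|_\infty,\qquad \rho_\xi(\omega,\omega')=\Big(\frac1L\sum_l\|(A_\omega-A_{\omega'})\xi^l\|_1^2\Big)^{1/2}$$
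*satisfy $\gamma_2(\mathcal W,\cdot)\le C\sqrt{\log(NM)}$.*

*Proof.* **i.) Path weights.** A *path* starts at a neuron in some layer $r\ge1$ and moves forward one layer at a time. If it starts at neuron $j$ of layer 1, its initial weight is $\|w_j\|_1$, where $w_j=(W^1_j,\beta^1_j)$. If it starts at neuron $j$ of layer $r\ge2$, its initial weight is $|\beta^r_j|$. Its weight $\pi_p$ is the initial weight times the absolute weights of its edges. We ignore paths of weight zero.

Let $S^r_j$ be the sum of $\sqrt{\pi_p}$ over paths ending at neuron $j$ of layer $r$. Then $\|S^1\|_2^2=s_1$ and, for $r\ge2$,
$$S^r_j=|\beta^r_j|^{1/2}+\sum_k|W^r_{jk}|^{1/2}S^{r-1}_k .$$
Cauchy–Schwarz gives $\|S^r\|_2^2\le s_r(1+\|S^{r-1}\|_2^2)$. Hence
$$\|S^{R+1}\|_2^2\le\sum_{r=1}^{R+1}s_rs_{r+1}\cdots s_{R+1}\le\Lambda.$$
From now on, divide the output layer by $\Lambda$ and consider only paths ending at an output $o$. Writing $S_o=S^{R+1}_o$, we have
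$$\sum_oS_o^2\le1.\tag{2}$$

Let $\alpha_j$ be the total weight of the paths that start at first-layer neuron $j$, and sort these neurons by $\alpha_j$. Merge all outputs into one by adding their absolute weights and biases. This preserves every $\alpha_j$ and every $s_r$. Applying (2) to the merged network gives $\sum_j\sqrt{\alpha_j}\le1$. Let row $j$ of $A_\omega$ be $\alpha_jw_j/\|w_j\|_1$, or zero if $\alpha_j=0$. This proves (a).

**ii.) Unfolding.** Expand output $o$ into a tree, and use $|w|\,s_+=(|w|s)_+$ to move all absolute weights to the leaves. The result is a formula built from addition, negation and ReLU, with one leaf for each path to $o$.

A path that starts at a bias in a layer $r\ge2$ gives the constant leaf $\pi_p$. With $z=A_\omega\bar y$, a path from first-layer neuron $j$ gives the leaf
$$\min\{\pi_p,\ \theta_p(z_j)_+\},\qquad\theta_p=\pi_p/\alpha_j.$$
The minimum changes nothing, because $|z_j|\le\alpha_j$. We use these formulas to define $H_\omega(z)$ on all of $[-1,1]^K$.

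A formula is 1-Lipschitz in each leaf and vanishes when all its leaves do. Thus $|H_{\omega,o}|\le\sum_{p\to o}\pi_p\le S_o^2$. Also, the $\theta_p$ of the paths from any one neuron sum to at most 1. This proves (b).

**iii.) The metric $\rho_H$.** Fix $\eta\in(0,1]$. In formula $o$, set to zero every leaf with $\sqrt{\pi_p}<\eta/S_o$. The error is at most $(\eta/S_o)\sum_{p\to o}\sqrt{\pi_p}=\eta$. At most $S_o^2/\eta$ leaves survive, so by (2) at most $1/\eta$ survive over all outputs. A surviving leaf has $\pi_p\ge\eta^2$. If it reads $z_j$, then $\eta^2\le\alpha_j\le j^{-2}$, so $j\le1/\eta$. Round the surviving $\pi_p$ and $\theta_p$ down to multiples of $\eta^2$, which adds error at most $2\eta$.

Delete the subformulas that have no surviving leaf. A formula with $k$ leaves is then a binary tree of additions in which each node is followed by a string of negations and ReLUs. Every such string equals one of the seven maps $s\mapsto0,\pm s,\pm s_+,\pm s_-$. So there are at most $4^k7^{2k}$ shapes, whatever the depth.

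Each leaf is specified by its output $o$, its index $j$ (if any) and its rounded coefficients. Therefore
$$\log\mathcal N(\mathcal W,\rho_H,3\eta)\le C\eta^{-1}\log(NM/\eta).$$
Lemma 1a gives the claim for $\rho_H$.

**iv.) The metric $\rho_\xi$.** By Cauchy–Schwarz, $\|z\|_1^2\le C\sum_jj^{4/3}z_j^2$. Hence $\rho_\xi$ is at most $C$ times the $L^2$ metric of the process
$$X_\omega=L^{-1/2}\sum_{l,j}j^{2/3}Z_{l,j}(A_\omega\xi^l)_j,$$
where the $Z_{l,j}$ are independent standard Gaussians. Since $\alpha_j\le j^{-2}$,
$$\mathbb E\sup_\omega X_\omega\le\sum_jj^{-4/3}\,\mathbb E\Big\|L^{-1/2}\sum_lZ_{l,j}\xi^l\Big\|_\infty\le C\sqrt{\log(2n+2)}.$$
Lemma 1b completes the proof. ∎

**Proposition 2.** *For every sample, $\gamma_2(\{g_\omega\},\|\cdot\|_L)\le CN\Lambda\sqrt{\log(NM)}$. Moreover, $|g_\omega|\le2N\Lambda$.*

*Proof.* Lemma 3 gives $|g_\omega(y)-g_{\omega'}(y)|\le2N\|\hat a^\omega(y)-\hat a^{\omega'}(y)\|_\infty$. Taking $\omega'=0$ proves the second claim. By Proposition 1b, $\|g_\omega-g_{\omega'}\|_L\le2N\Lambda(\rho_H+\rho_{\bar y})$, where $\rho_{\bar y}$ is $\rho_\xi$ with $\xi^l=\bar y^l$. Apply Proposition 1c and Lemma 1c. ∎

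**Proposition 3.** *For every sample and every agent $i$,*
$$\gamma_2\big(\{\mathbf{expl}_i(f^\omega,\cdot)\},\|\cdot\|_L\big)\le C\Lambda\sqrt{\log(NM)+\chi}.$$

*Proof.* **i.) Isolating the report.** Let $\bar y_-$ be $\bar y$ with agent $i$'s coordinates set to zero. Let $B$ consist of the $2M$ columns $B_k$ of $A=A_\omega$ that multiply those coordinates. With $H=H_\omega$, the best-response utility is
$$G_{H,A}(y)=\max_{t\in T_i}U\big(\Lambda H(A\bar y_-+Bt),t\big)\in[0,1].$$
Lemma 3 and Proposition 1b give
$$\|G_{H,A}-G_{H',A'}\|_L\le2\Lambda(\rho_H+\rho_{\bar y_-}+\rho_*)\tag{3}$$
with $\rho_*(\omega,\omega')=\|B-B'\|_1$. For boxes, step iii proves (3) with a smaller $\rho_*$.

The left side of (3) is at most 1, so $\rho_*$ may be replaced by $\min\{\rho_*,1/(2\Lambda)\}$. The truthful utility satisfies $\|u_i^\omega-u_i^{\omega'}\|_L\le2\Lambda(\rho_H+\rho_{\bar y})$. By Lemma 1 and Proposition 1c, it therefore suffices to show
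$$\int_0^{1/(2\Lambda)}\sqrt{\log\mathcal N(\mathcal W,\rho_*,\eta)}\,d\eta\le C\sqrt{\log(2M)+\chi}.\tag{4}$$

**ii.) Rounding.** Fix $\eta\le1/(2\Lambda)$. Put $Q=\lceil\log_2(1/\eta)\rceil$ and $\ell=\lceil\log_2(M/\eta)\rceil\ge Q$. Pad $B$ with zero rows if needed. The rows $j\ge2^Q$ have total norm at most
$$\sqrt{\alpha_{2^Q}}\sum_j\sqrt{\alpha_j}\le2^{-Q}\le\eta.$$
Set these rows to zero, and round all other entries toward zero to multiples of $\eta^2/(4M)$. Since $2^Q<2/\eta$, this moves $B$ by at most $2\eta$ in total. Counting the rounded matrices gives
$$\log\mathcal N(\mathcal W,\rho_*,2\eta)\le CM\ell/\eta.\tag{5}$$
So the part of the integral in (4) below $1/(2M)$ is at most $C\sqrt{\log(2M)}$, and the whole integral is at most $C\sqrt{M\log(2M)}$. This proves (4) in the first and third cases of the definition of $\chi$. Assume from now on that $T_i$ is a box.

**iii.) Dualizing the best response.** The map $z\mapsto U(\Lambda H(z),t)$ is $2\Lambda$-Lipschitz in $\ell_1$. Hence
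$$G_{H,A}(y)=\max_{z\in[-1,1]^K}\ \max_{t\in T_i}\ \min_{\nu\in[-1,1]^K}\Big\{U(\Lambda H(z),t)+2\Lambda\,\nu\cdot(A\bar y_-+Bt-z)\Big\}.$$
Indeed, the minimum subtracts the penalty $2\Lambda\|A\bar y_-+Bt-z\|_1$, so $z=A\bar y_-+Bt$ is optimal for each $t$.

For fixed $z$, the expression is concave in $t$ and linear in $\nu$. The minimax theorem lets us exchange $\max_t$ and $\min_\nu$. The maximum over $t$ then splits over coordinates:
$$G_{H,A}(y)=\max_z\min_\nu\Big\{\max_tU(\Lambda H(z),t)+2\Lambda\big[\nu\cdot(A\bar y_--z)+\Phi_B(y,\Lambda H(z),\nu)\big]\Big\},\tag{6}$$
where $\Phi_B(y,\hat a,\nu)=\sum_{k=1}^{2M}\phi_k(\nu\cdot B_k;\hat a)$.

To describe $\phi_k$, let coordinate $k$ range over $[\underline t,\overline t]$. If it is the demand for resource $m$, let $\bar c$ be the point of this interval nearest to $c_m(\hat a)$. Maximizing the piecewise linear function of this coordinate gives
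$$\phi_k(\theta;\hat a)=\overline t\,\theta_+-\underline t\,\theta_--(\bar c-\underline t)\min\Big\{\theta_-,\frac{v_{i,m}}{2\Lambda}\Big\}.$$
For a value coordinate the last term is absent. We use two consequences:

- **(P1)** $\phi_k(\cdot\,;\hat a)$ is 1-Lipschitz and vanishes at 0.
- **(P2)** $\phi_k(\cdot\,;\hat a)-\phi_k(\cdot\,;0)$ is $\lambda_k$-Lipschitz, where $\sum_k\lambda_k\le2\|\hat a\|_1$ by Lemma 3.

Since $\|\Lambda H(z)\|_1\le\Lambda$, identity (6) shows that (3) holds with
$$\rho_*(\omega,\omega')^2=\hat{\mathbb E}\sup_{\|\hat a\|_1\le\Lambda,\ \|\nu\|_\infty\le1}|\Phi_B(y,\hat a,\nu)-\Phi_{B'}(y,\hat a,\nu)|^2.$$
By (P1), this metric is at most $\|B-B'\|_1$. So step ii still applies, and in what follows we may take $B$ to be rounded.

**iv.) Sampling by levels.** For $0\le q\le Q$, let $B_k^q$ be $B_k$ with its entries $j\ge2^q$ set to zero. For $q\ge1$, put
$$\Delta_{q,k}=\phi_k(\nu\cdot B_k^q;\hat a)-\phi_k(\nu\cdot B_k^{q-1};\hat a),\qquad\mu_{q,k}=\|B_k^q-B_k^{q-1}\|_1,\qquad\mu_q=\sum_k\mu_{q,k}.$$
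Then $\Phi_B=\sum_{q,k}\Delta_{q,k}$ and $|\Delta_{q,k}|\le\mu_{q,k}$. We omit pairs with $\mu_{q,k}=0$. Since $\mu_q\le2^{q-1}\alpha_{2^{q-1}}$, Cauchy condensation gives
$$\sum_q\sqrt{2^q\mu_q}\le\sqrt2\sum_q2^{q-1}\sqrt{\alpha_{2^{q-1}}}\le2\sqrt2\sum_j\sqrt{\alpha_j}\le3.\tag{7}$$

Let $\tau=\eta^2/\ell$. Keep each pair $(q,k)$ independently with probability $p_{q,k}=\min\{1,\mu_{q,k}/\tau\}$, and set $\tilde\Phi=\sum_{\text{kept}}\Delta_{q,k}/p_{q,k}$. Then
$$\tilde\Phi-\Phi_B=\sum_{q,k}\zeta_{q,k}\Delta_{q,k},\qquad \zeta_{q,k}=\frac{\mathbf 1\{(q,k)\text{ kept}\}}{p_{q,k}}-1.$$
The $\zeta_{q,k}$ are independent and centered, and $\zeta_{q,k}=0$ when $p_{q,k}=1$. They satisfy
$$|\zeta_{q,k}|\,\mu_{q,k}\le\tau,\qquad\mathbb E\,\zeta_{q,k}^2\mu_{q,k}^2\le\tau\mu_{q,k}.\tag{8}$$

**v.) The sampling error.** Fix $y$. By (P2) and (8), replacing $\hat a$ by 0 changes $\tilde\Phi-\Phi_B$ by at most
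$$\sum_{q,k}\tau\lambda_k\le2Q\tau\Lambda\le2\Lambda\eta^2\le\eta.$$
So take $\hat a=0$, and let $X_q(\nu)=\sum_k\zeta_{q,k}\Delta_{q,k}$. This depends on fewer than $2^q$ coordinates of $\nu$.

Rounding ensures $\mu_{q,k}\ge\eta^2/(4M)$, so $|\zeta_{q,k}|\le4M$. As $\|B\|_1\le1$, property (P1) shows that $X_q$ is $8M$-Lipschitz in $\|\nu\|_\infty$. Its supremum is therefore within $\tau$ of its maximum over a grid of mesh $\tau/(8M)$. This grid has at most $\exp(C2^q\ell)$ points. Bernstein's inequality with (8), and a union bound over the grid, give
$$\Big\|\sup_\nu|X_q(\nu)|\Big\|_{L^2}\le C\big(\sqrt{\tau\mu_q2^q\ell}+\tau2^q\ell\big)=C\big(\eta\sqrt{2^q\mu_q}+\eta^22^q\big).$$
Sum over $q\le Q$, using (7) and $2^Q<2/\eta$. For every $y$ we obtain
$$\mathbb E\sup_{\hat a,\nu}|\tilde\Phi-\Phi_B|^2\le C\eta^2.$$
The same bound holds after averaging over the sample.

**vi.) Counting.** By (7), $\mathbb E\sum_{\text{kept}}2^q\le\sum_q2^q\mu_q/\tau\le9/\tau$. By Markov's inequality, some outcome has both $\sum_{\text{kept}}2^q\le27/\tau$ and distance at most $C\eta$ from $\Phi_B$.

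The function $\tilde\Phi$ is determined by the list of kept triples $(q,k,B_k^q)$, and each triple can be encoded in $C2^q\ell$ bits. Therefore
$$\log\mathcal N(\mathcal W,\rho_*,C\eta)\le C\ell/\tau=C\ell^2/\eta^2.$$
The part of the integral in (4) above $1/(2M)$ is thus at most $C\int_{1/(2M)}^{1/2}\eta^{-1}\log(2M/\eta)\,d\eta\le C\log^2(2M)$. Together with step ii, this proves (4). ∎

*Proof of Theorem 1.* We allow failure probability $\delta/4$ for each part.

(a) By Lemma 3, a uniform change of $\eta$ in the logit map changes exploitability by at most $4\eta$. Exploitability lies in $[0,1]$, so Lemmas 4 and 1a bound its $\gamma_2$ functional by
$$C\int_0^1\sqrt{d\log(1+8\Lambda^2/\eta)}\,d\eta\le C\sqrt{d\log(2\Lambda)}.$$
Together with Proposition 3, this gives $\Gamma=C\sqrt D$ in Lemma 2. A union bound over agents costs $\log N\le CD$.

(b) By Lemma 4, a set $\mathcal C\subseteq\mathcal W$ of size at most $(1+8\Lambda^2L)^d$ approximates every exploitability function within $1/L$. Let $\kappa'=\log(4N|\mathcal C|/\delta)/L\le C\kappa$. By the multiplicative Chernoff bound, with probability at least $1-\delta/4$, all $N|\mathcal C|$ of these functions $e$ satisfy $\mathbb Ee-\hat{\mathbb E}e\le\sqrt{2\kappa'\,\mathbb Ee}$. Solving this inequality gives
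$$\mathbb Ee-\hat{\mathbb E}e\le\sqrt{2\kappa'\,\hat{\mathbb E}e}+2\kappa'.$$
Passing from $\mathcal C$ to $\mathcal W$ adds at most $2/L+\sqrt{2\kappa'/L}\le C\kappa$.

(c) This follows from Proposition 2 and Lemma 2.

(d) For the parameters in question, $\mathbf{logNSW}$ lies in $[-N\log\psi,0]$ and differs from $g_\omega$ by a fixed function. Hence the $\gamma_2$ bound of Proposition 2 applies. It is also $2N$-Lipschitz in the logits, so Lemmas 4 and 1a give the second bound $\gamma_2\le CN\log\psi\sqrt{d\log(2\Lambda)}$. Apply Lemma 2 with $I=N\log\psi$. ∎

## B LOWER BOUNDS FOR THE LEARNED MECHANISMS

### B.1 Definitions & Preliminaries

Put $s=\Omega/(R+1)$, so that $\Lambda_0=s^{R+1}$. The hypotheses of Theorem 2 give $\Lambda_0\ge\max\{36,\ \Lambda/2,\ 4\log(2N)\}$. In every construction, all budgets are 1 and only resource 1 is demanded. Unspecified values are $\frac12$, and unspecified logits are 0.

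**Definition 4.** A finite set of profiles is *shattered with gap $\sigma$* if, for every labeling $\lambda$ of it by $\{0,1\}$, some $\omega\in\mathcal W$ satisfies $\mathbf{expl}_1(f^\omega,y)=\sigma\lambda_y$ and $\mathbf{expl}_i(f^\omega,y)=0$ for all $i\ge2$ on the set.

In our shattered sets, agent 1 has true values $\frac12$ and demand $x_{1,1}=1$. Every other agent has demand $x_{i,1}=1/(3N)$. Those agents will always receive their full demand under truthful reports, so their exploitability is zero. The networks ignore reported demands, so agent 1 gains nothing by misreporting its demand.

**Lemma 5** (Kashin-type bound). *For every $k\ge1$ there are $X_1,\dots,X_{100k}\in\{\pm1\}^k$ such that $\{\frac1{100k}\sum_jz_jX_j:|z_j|\le1\}$ contains the Euclidean ball of radius $\frac12$.*

*Proof.* Draw the $X_j$ independently and uniformly. For unit vectors $\mu$, Khintchine's inequality gives $\mathbb E|\mu\cdot X_j|\ge1/\sqrt2$. Symmetrization and contraction give
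$$\mathbb E\sup_{\|\mu\|_2=1}\Big(\mathbb E|\mu\cdot X_1|-\frac1{100k}\sum_j|\mu\cdot X_j|\Big)\le2\sqrt{\frac{k}{100k}}=\frac15.$$
So for some outcome, the support function of the set is at least $\frac12$ in every direction. ∎

### B.2 Proof of Theorem 2

**Proposition 4.** *In regime (I), at least $\max\{2,cD_*\}$ profiles are shattered with a gap that is an absolute constant.*

*Proof.* **i.) The profiles.** Let $k=\lfloor\Lambda_0^2/400\rfloor\ge3$, $J=\lfloor\log_2(2NM/\Lambda^2)\rfloor\ge1$ and $\gamma=1/(2\sqrt k)$. For $(l,e)\in[k]\times[J]$, define a sign vector by
$$\xi^{l,e}_{j,\tau}=X_{j,l}\,\tau_e,\qquad(j,\tau)\in[100k]\times\{\pm1\}^J.$$
It has $100k2^J\le NM/2\le(N-1)M$ coordinates. Store it in the values of agents $2,\dots,N$ through $\xi=4v-3$. This gives $kJ\ge cD_*$ profiles.

Given labels $\lambda_{l,e}$, Lemma 5 provides $z_{j,e}\in[-1,1]$ with $\frac1{100k}\sum_jz_{j,e}X_{j,l}=\gamma\lambda_{l,e}$. Then
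$$\theta_{j,\tau}=\frac1{100k}\prod_{e}\frac{1+z_{j,e}\tau_e}2$$
is a probability vector, and $\theta\cdot\xi^{l,e}=\gamma\lambda_{l,e}$.

**ii.) The network.** Use the first-layer neurons $h_1=1$ and $h_2=\frac19\big(\theta\cdot\xi-2\gamma(1-v'_{1,1})\big)_+$. Each has parameter norm at most 1. Scale both by $s/2$, combine them with weights at most $s/2$, and continue along a chain of weights $s$. This realizes, within $\mathcal W$, any logit $c_1h_1+c_2h_2$ with $0\le c_1,c_2\le\Lambda_0/4$.

The choices $c_1=\log N$ and $c_2=9/(4\gamma)$ are in this range, and they give
$$\hat a_{1,1}=\log N+\tfrac14\big(\lambda_{l,e}-2(1-v'_{1,1})\big)_+ .$$
The truthful report $v'_{1,1}=\frac12$ earns the share $\frac12$. A best report is $v'_{1,1}=1$. So the exploitability is $\frac12\big(\frac{1}{1+\exp(-1/4)}-\frac12\big)\lambda_{l,e}$. ∎

**Proposition 5.** *In regime (II), at least $\max\{2,cD_*\}$ profiles are shattered with a gap that is an absolute constant.*

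*Proof.* Each weight will store many labels as binary digits. The misreport guesses these digits, and the network checks the guess.

**i.) The profiles.** Let $k=\lfloor K/8\rfloor$ and $J=\lfloor\frac18\log_2\Lambda_0\rfloor$. Since $2^{9(R+1)}\le\Lambda_0\le2^K$, we have $R+1\le J\le k$. Index the profiles by
$$(p,q,r,e)\in[k]\times[k]\times[R-3]\times[J].$$
Agent 2's values store the four indicator vectors $\mathbf 1_p,\mathbf 1_q,\mathbf 1_r,\mathbf 1_e$, with $\frac12$ representing 0. Here $d\le CRK^2$, so there are $k^2(R-3)J\ge c\,d\log\Lambda$ profiles. Given labels, put
$$\theta_{p,q,r}=\sum_{m=1}^J2^{-m}\lambda_{p,q,r,m}\in[0,1).$$

**ii.) The network.** Layer 1 computes the constant 1, the four indicator vectors, and the guesses $z_m=2v'_{1,m}-1\in[0,1]$ for $m\le J$. These are copied forward. For each $r'\le R-3$, layer $r'+1$ also contains the $k$ neurons
$$\Big(\sum_{p'}\theta_{p',q',r'}\mathbf 1_p(p')+\mathbf 1_q(q')+\mathbf 1_r(r')-2\Big)_+,\qquad q'\in[k],$$
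and one neuron that holds the sum of all such neurons from earlier layers. The displayed neuron equals $\theta_{p,q,r}$ if $(q',r')=(q,r)$, and 0 otherwise. So $\theta=\theta_{p,q,r}$ is a sum of neurons of layer $R-2$. Define
$$V=\Big|\theta-\sum_m2^{-m}z_m\Big|+\sum_m\min\{z_m,1-z_m\}+\sum_m(\mathbf 1_e(m)-z_m)_+ .$$
Since $\min\{z,1-z\}=z-(2z-1)_+$, the quantity $V$ is a signed sum of $3J+2$ neurons of layer $R-1$. Layer $R$ computes $(2^{-J}-V)_+$ and passes it to the output $\hat a_{1,1}$.

Each layer uses at most $6k+2\le K$ neurons. All parameters have absolute value at most 2, so each layer has norm at most $2K^2\le s^{7/9}$. Only layer 1 needs biases, because the constant is copied forward. Multiply every layer by $2^{J/(R+1)}\le s^{1/8}$. The network stays in $\mathcal W$ and now computes
$$\hat a_{1,1}=(1-2^JV)_+\in[0,1].$$

**iii.) Best responses.** The truthful report has $z=0$, so $V\ge1$ and the logit is 0. If $\lambda_{p,q,r,e}=1$, reporting the digits of $\theta$ gives $V=0$ and logit 1.

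Suppose that $\lambda_{p,q,r,e}=0$, and let $\bar z$ be a nearest $0/1$ vector to $z$. If $\bar z$ is not the digit vector of $\theta$, the first two terms of $V$ sum to at least $|\theta-\sum_m2^{-m}\bar z_m|\ge2^{-J}$. Otherwise $z_e\le\frac12$, and the third term is at least $\frac12$. In both cases the logit is 0.

So the exploitability is $\frac12\big(\frac{\exp(1)}{\exp(1)+2}-\frac13\big)\lambda_{p,q,r,e}$. ∎

*Proof of Theorem 2.* (a) Let $x_{i,1}=1$ for all $i$, and let the $NM$ values be independent and uniform on $\{\frac12,1\}$. For each pair $(i,m)$, a chain of weights $s$ realizes $\hat a_{N+1,1}=\Lambda_0v_{i,m}$. For this network,
$$g_\omega(y)=N\log\frac{N+1}{N+e^{\Lambda_0v_{i,m}}}.$$
Since $e^{\Lambda_0/2}\ge N$, its two possible values differ by at least $N(\Lambda_0/2-\log2)\ge N\Lambda/8$.

Hence $\mathbb E\sup_\omega\varepsilon_{\mathbf{rel}}$ is at least $N\Lambda/8$ times the expected maximum of $NM$ independent copies of $\mathrm{Bin}(L,\frac12)/L-\frac12$. By the standard estimate for binomial maxima, that expectation is at least $c\min\{1,\sqrt{\log(NM)/L}\}$. Finally, $\varepsilon_{\mathbf{logNSW}}-\varepsilon_{\mathbf{rel}}$ does not depend on $\omega$ and has mean zero.

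(b) Take the $S\ge\max\{2,cD_*\}$ profiles shattered with gap $\sigma$ in Proposition 4 or 5.

First let $F$ be uniform on them. Give label 1 to the profiles whose sample frequency is below $1/S$. Then
$$\mathbb E\sup_\omega\varepsilon_{\mathbf{exp},1}\ge\frac{\sigma S}2\,\mathbb E\Big|\frac{\mathrm{Bin}(L,1/S)}L-\frac1S\Big|\ge c\min\{1,\sqrt{S/L}\},$$
by the standard estimate for the mean absolute deviation of a binomial.

For the second claim, give mass $1/(2L)$ to each of $S'=\min\{S-1,L\}$ profiles, and the remaining mass to one further profile. Give label 1 exactly to the profiles missing from the sample. The training exploitability is then zero. Each of the $S'$ profiles is missed with probability $(1-\frac1{2L})^L\ge\frac12$. So the expected error is at least $\sigma S'/(4L)\ge c\min\{1,D_*/L\}$. ∎
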